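\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathcal X}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bw}{\mathbf w}
\newcommand{\bM}{\mathbf M}
\newcommand{\bU}{\mathbf U}

\title{\bf A Generalized $z$-Transformation for Correlation Functions:\\ Marginally Consistent Correlation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized correlation regression places a linear model on the off-diagonal entries of the logarithm of each cluster's correlation matrix. The coefficients are unconstrained, but the correlation assigned to two observations changes when a third is added or lost. Clusters of different sizes therefore cannot be regarded as samples from one process.

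We remove this defect by extending the generalized $z$-transformation from matrices to correlation functions on a continuum. In any dimension $D$, let $v_D$ be the volume of the unit ball and let $\gamma$ be a symmetric function of arbitrary sign and size, subject only to weak regularity conditions. If $b>1$, exactly one correlation function has $z$-transform $b/(v_D|x-y|^D)+\gamma(x,y)$, and it is a limit of finite inverse transformations. If $b\le1$, none does. On the circle, the transformation is a bijection from the smoothly nonstationary correlation functions of a given Mat\'ern regularity onto an affine space. The resulting regression model is unconstrained, identifiable, order-invariant and marginally consistent, and it admits a root-$n$ consistent estimator with no bound on cluster sizes.
\end{abstract}

\noindent\textit{Keywords:} Correlation regression; Generalized $z$-transformation; Irregular longitudinal data; Marginal consistency; Nonstationary random fields

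\section{Introduction}

\subsection{Background and Overview}

Dependent data are seldom observed on a common design. Patients attend at different times and miss visits, and spatial surveys sample different sites in each region. A model for such data should describe the underlying process, whichever parts of it happen to be observed.

Wang, Leng and Tang (2025) propose generalized correlation regression (GCR) for unbalanced data of this kind. If $R_i$ is the correlation matrix of cluster $i$, their model is
\begin{equation}\label{eq:gcr}
(\log R_i)_{jk}=\bw_{ijk}^\top\ba,\qquad j\ne k .
\end{equation}
It rests on the following theorem of Archakov and Hansen (2021): \emph{for every real symmetric matrix $G$ there is exactly one vector $x$ such that $\exp\{G+\diag(x)\}$ is a correlation matrix.} Every value of $\ba$ thus gives a valid matrix, and the order of the observations plays no role.

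Model \eqref{eq:gcr} is not, however, \emph{marginally consistent}. Deleting an observation does not give the corresponding submatrix. For example, an intercept $\alpha_0$ alone gives, in a cluster of size $m$, the common correlation
\[
\rho=\frac{e^{m\alpha_0}-1}{e^{m\alpha_0}+m-1}.
\]
At $\alpha_0=0.0468$, the community coefficient in their prenatal care analysis, this is $0.05$, $0.16$ and $0.98$ for $m=2$, $50$ and $200$. Hu et al.\ (2024) also note that the implied correlations vary with block size.

A different matrix link cannot cure this. A link that commutes with deletion is determined by the case $m=2$, so it acts entrywise. If it can produce a correlation below $-1/2$, it produces an invalid matrix for $m=3$. The link must instead be applied once, to the correlation function $K$ of the whole process:
\[
\text{off-diagonal part of }\log K\ \sim\ \text{pair covariates}.
\]
This raises three questions.
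\begin{enumerate}
\item \textbf{Existence.} Is there an Archakov--Hansen theorem on a continuum, where $K$ is compact and $\log K$ is unbounded?
\item \textbf{Range.} Which correlation functions does it parametrize?
\item \textbf{Inference.} Can the coefficients be estimated from unbalanced data?
\end{enumerate}

\subsection{Existing Methods}

The modified Cholesky decomposition (Pourahmadi, 1999) gives unconstrained parameters for ordered data. Huang et al.\ (2012) point out its incoherence under unbalanced designs and embed the subjects in a common finite design. Alternatives to the matrix logarithm are studied by Zwiernik (2023), Hansen and Tong (2026), and Archakov and Hansen (2026b). These results all concern finite matrices. Bounds for the inversion problem in terms of the condition number (Archakov and Hansen, 2026a) deteriorate as the sites become dense.

On a continuum, valid nonstationary families come from kernel convolution (Paciorek and Schervish, 2006) and stochastic differential equations (Lindgren, Rue and Lindstr\"om, 2011). They do not put correlation functions in one-to-one correspondence with free functions of a pair of sites. For stationary processes, the operator logarithm is the log-spectrum modeled by Bloomfield (1973). There the unit diagonal only fixes a constant. Without stationarity it is a nonlinear equation for an unknown function.

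The closest mathematical work is in quantum statistical mechanics, where one seeks a potential whose Gibbs state has a prescribed density. The convexity argument for uniqueness is due to Mermin (1965), and Chayes, Chayes and Ruskai (1985) treat lattice systems. For the Laplacian, M\'ehats and Pinaud (2010) obtain a distributional potential in one dimension, and Duboscq and Pinaud (2022) characterize the solution by a quadratic form in higher dimensions. Our operator is instead a logarithmic Laplacian (Chen and Weth, 2019) with a signed nonlocal perturbation. Its energy gives no positive order of smoothness, so the potential has to be controlled by other means.

\subsection{Our Contributions}

Theorem~\ref{thm:main} extends the Archakov--Hansen theorem to processes and random fields in every dimension. It identifies the singularity that must be added to an integrable pair function, with a sharp threshold for its strength. Theorem~\ref{thm:bij} describes the range exactly in one dimension. Theorem~\ref{thm:est} provides estimation and confidence regions for the resulting regression model. To our knowledge, the transformation has not previously been inverted for nonstationary processes on a continuum.

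The main step is a stability bound for the unknown diagonal that involves no eigenvalue condition. It combines the unit-diagonal constraint with an inequality of Bogoliubov--Falk--Bruch type (Falk and Bruch, 1969; Dyson, Lieb and Simon, 1978). Comparing a model with its own translates, as in the classical method of difference quotients, then bounds the diagonal uniformly over all grids. The higher regularity argument adapts the paralinearization of Bony (1981).

Section~\ref{sec:method} presents the model, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Model Settings}

Cluster $i$ has $m_i$ responses, observed at sites $x_{i1},\dots,x_{im_i}$ in $\X=[0,1)^D$. A site may be a time, a location or a vector of continuous covariates. Let $\nu_{ij}$ be the $j$th response, standardized by its marginal mean and variance. As in GCR, no joint distribution is specified.

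A \emph{correlation function} is a kernel $K(x,y)=u(x)\cdot u(y)$, where $u:\X\to\ell^2$ is measurable and $|u(x)|=1$. Kernels that agree almost everywhere are identified. We also write $K$ for the integral operator on $L^2(\X)$. A nonnegative operator with eigenvalues $\lambda_i$ and real orthonormal eigenfunctions $\psi_i$ is a correlation function exactly when
\begin{equation}\label{eq:unit}
\sum_i\lambda_i\psi_i(x)^2=1\quad\text{almost everywhere}.
\end{equation}
Then $\tr K=1$, and we always take $u=(\lambda_i^{1/2}\psi_i)_i$. If $K$ is injective, $\log K$ is a nonpositive self-adjoint operator.

\subsection{Our Approach with a $z$-Transformation for Functions}

A matrix $G$ with off-diagonal entries $\gamma_{jk}$ acts by $(Gg)_j=\sum_{k\ne j}\gamma_{jk}(g_k-g_j)+f_jg_j$, where the vector $f$ carries the diagonal. Accordingly, we say that an injective correlation function $K$ has the symmetric function $\zeta$ as its \emph{$z$-transform} if, for some $f_0\in L^2$ and every trigonometric polynomial $g$,
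\begin{equation}\label{eq:def}
(\log K)g\,(x)=\int\zeta(x,y)\{g(y)-g(x)\}\,dy+f_0(x)g(x).
\end{equation}
This includes the requirement that $g$ lie in the domain of $\log K$. We consider
\begin{equation}\label{eq:zeta}
\zeta(x,y)=\frac{b}{v_D|x-y|^D}+\gamma(x,y),
\end{equation}
where $v_D$ is the volume of the unit ball in $\mathbb R^D$.

Given $b>1$ and pair covariates $\bw(x,y)\in\mathbb R^d$, let $K_{\ba}$ have the $z$-transform \eqref{eq:zeta} with $\gamma=\bw^\top\ba$. The proposed model is
\begin{equation}\label{eq:model}
\operatorname{corr}(\nu_{ij},\nu_{ik})=K_{\ba}(x_{ij},x_{ik}).
\end{equation}
Once $K_{\ba}$ is known to exist, this model is order-invariant and marginally consistent by construction. Cluster-level covariates may enter $\bw$ as parameters.

To compute $K$, divide $\X$ into cubes $Q_j$ of side $1/N$, where $N\ge2$ is a power of two. Use the finite inverse transformation to find the correlation matrix $R_N$ with
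\begin{equation}\label{eq:grid}
(\log R_N)_{jk}=N^D\iint_{Q_j\times Q_k}\zeta(x,y)\,dx\,dy,\qquad j\ne k .
\end{equation}
Let $K_N$ equal $(R_N)_{jk}$ on $Q_j\times Q_k$.

To estimate $\ba$, put
\[
\bM(\ba)=\iint\bw K_{\ba},\qquad
\bU_i=\frac1{m_i(m_i-1)}\sum_{j\ne k}\bw(x_{ij},x_{ik})\,\nu_{ij}\nu_{ik},
\]
and let $\hat\ba_n$ solve $\bM(\ba)=\bar\bU_n$, the average of $\bU_1,\dots,\bU_n$.

\section{Theory}\label{sec:theory}

\noindent\textbf{Regularity conditions.} The function $\gamma$ is real and symmetric, and:
\begin{itemize}
\item[(A1)] $\bar\gamma(x)=\int|\gamma(x,y)|\,dy$ belongs to $L^q$ for every $q<\infty$.
\item[(A2)] $\iint|\gamma(x+z,y+z)-\gamma(x,y)|\,dx\,dy\le C|z|^{\theta_0}$ for some $C,\theta_0>0$, with addition modulo one.
\end{itemize}
These conditions define a vector space. It contains the symmetric H\"older functions, the covariate $\log|x-y|$, and the indicator that two sites lie in a given polyhedral region.

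\medskip
\noindent\textbf{Existence and uniqueness.}

\begin{thm}\label{thm:main}
Let $D\ge1$ and $b\in\mathbb R$, and let $\gamma$ satisfy (A1) and (A2). A correlation function $K$ with $z$-transform \eqref{eq:zeta} exists if and only if $b>1$. In that case:
\begin{itemize}
\item[(i)] $K$ is unique, and it determines $b$ and $\gamma$.
\item[(ii)] $K_N\to K$ in trace norm, and hence in $L^2(\X^2)$.
\item[(iii)] If $K'$ corresponds to $(b,\gamma')$, then $\iint(K-K')^2\le\iint(\gamma-\gamma')(K-K')$.
\end{itemize}
\end{thm}

By (i) and (iii), increasing a coefficient $\alpha_l$ strictly increases the weighted correlation $\iint w_lK_{\ba}$ whenever $w_l\ne0$.

For an illustration, take the form $\alpha_0+\alpha_2\log|x-y|$ that Wang, Leng and Tang (2025) use for visit times in the toenail infection trial. It has $b=0$, so it is not the $z$-transform of any correlation function. After adding $b/(2|x-y|)$ with $b>1$, it defines a process for all coefficient values. This remains true with nonstationary terms such as $\alpha_3(x+y)$.

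\medskip
\noindent\textbf{The range in one dimension.} Let $D=1$, regard $\X$ as a circle, and use circular distance. A nonperiodic observation window can be placed in a half circle. Write $e_k(x)=e^{2\pi\mathrm ikx}$ and $\br k=1+|k|$. Let $\tau_zg=g(\cdot+z)$, and for an operator $A$ let $A^z=\tau_zA\tau_{-z}$.

Let $\mathcal S$ be the vector space of bounded real self-adjoint operators $A$ for which $z\mapsto A^z$ is infinitely differentiable in operator norm. It contains the symmetric kernels $\phi(x,y)h(x-y)$ with $\phi$ smooth and $h$ integrable. A bounded operator supported on the diagonal is a multiplication operator, so the quotient $\mathcal S/C^\infty$ is the space of off-diagonal parts. Let
\[
Lg(x)=\int\frac{g(x)-g(y)}{2|x-y|}\,dy,\qquad \Lambda e_k=\br k e_k .
\]

Let $\mathcal K_b$ be the set of correlation functions of the form $\Lambda^{-b/2}B\Lambda^{-b/2}$, with $B\in\mathcal S$ invertible on $L^2$. Boundedness and invertibility of $B$ say that the reproducing kernel Hilbert space is the Sobolev space $H^{b/2}$, as for a Mat\'ern process of smoothness $(b-1)/2$. Membership in $\mathcal S$ says that the departure from stationarity is smooth. The class contains every stationary correlation function with Fourier coefficients of exact order $\br k^{-b}$. It also contains every positive definite elliptic pseudodifferential operator of order $-b$ with real kernel and unit diagonal.

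\begin{thm}\label{thm:bij}
For every $b>1$, the map $K\mapsto\log K+bL$, taken modulo multiplication operators, is a bijection from $\mathcal K_b$ onto $\mathcal S/C^\infty$.
\end{thm}

The singular part of the $z$-transform thus fixes the regularity of the process, and the remainder is free. The Ornstein--Uhlenbeck class corresponds to $b=2$.

\medskip
\noindent\textbf{Asymptotic behavior of $\hat\ba_n$.} Fix $b>1$, and assume:
\begin{itemize}
\item[(B1)] The components of $\bw$ are symmetric, are linearly independent in $L^2(\X^2)$, and satisfy (A2). Also $\sup_x\int|\bw(x,y)|^2dy<\infty$.
\item[(B2)] The clusters are independent and identically distributed, with $m_i\ge2$. Given $m_i$, the sites are independent and uniform. Given the sites, \eqref{eq:model} holds at $\ba_0$, and the fourth moments of the $\nu_{ij}$ are bounded by a constant.
\end{itemize}

\begin{thm}\label{thm:est}
Under (B1), $\bM$ is a homeomorphism from $\mathbb R^d$ onto the interior of the convex set
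\[
\mathcal M=\Big\{\iint\bw K:\ K\text{ is a correlation function}\Big\}.
\]
If (B2) also holds, then almost surely $\hat\ba_n$ exists uniquely for large $n$ and converges to $\ba_0$, and $\hat\ba_n-\ba_0=O_p(n^{-1/2})$. If moreover $\operatorname{Var}(\bU_1)$ is nonsingular and $\hat{\mathbf V}_n$ is the sample covariance of the $\bU_i$, then
\[
n\{\bar\bU_n-\bM(\ba_0)\}^\top\hat{\mathbf V}_n^{-1}\{\bar\bU_n-\bM(\ba_0)\}\overset d\to\chi^2_d .
\]
\end{thm}

Inverting the last statistic gives confidence regions. Neither the parameter space nor the cluster size is assumed to be bounded.

\section{Discussion}\label{sec:disc}

The generalized $z$-transformation can be applied to a process as well as to a matrix. Doing so keeps its unconstrained coefficients and gives them a meaning that does not depend on which observations were made. That meaning does depend on the measure placed on the sites, taken here to be uniform.

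Three limitations remain. First, Theorem~\ref{thm:main} defines $K$ almost everywhere, which suffices when the sites have a joint density. We prove continuity only in the setting of Theorem~\ref{thm:bij}, and we do not know whether that theorem extends to $D\ge2$. Second, Theorem~\ref{thm:est} treats $b$, the marginal moments and the distribution of the sites as known. Third, as in GCR, a valid correlation structure need not be attainable with prescribed discrete margins.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Archakov, I. and Hansen, P. R. (2021). A new parametrization of correlation matrices. \emph{Econometrica} 89, 1699--1715.

Archakov, I. and Hansen, P. R. (2026a). Fast inversion of the generalized Fisher transformation of correlation matrices. arXiv:2609.19028.

Archakov, I. and Hansen, P. R. (2026b). Box-Cox transformations of correlation matrices. arXiv:2611.09790.

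Bloomfield, P. (1973). An exponential model for the spectrum of a scalar time series. \emph{Biometrika} 60, 217--226.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 209--246.

Chayes, J. T., Chayes, L. and Ruskai, M. B. (1985). Density functional approach to quantum lattice systems. \emph{J. Stat. Phys.} 38, 497--518.

Chen, H. and Weth, T. (2019). The Dirichlet problem for the logarithmic Laplacian. \emph{Comm. Partial Differential Equations} 44, 1100--1139.

Duboscq, R. and Pinaud, O. (2022). On local quantum Gibbs states. \emph{J. Math. Phys.} 63.

Dyson, F. J., Lieb, E. H. and Simon, B. (1978). Phase transitions in quantum spin systems with isotropic and nonisotropic interactions. \emph{J. Stat. Phys.} 18, 335--383.

Falk, H. and Bruch, L. W. (1969). Susceptibility and fluctuation. \emph{Phys. Rev.} 180, 442--444.

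Hansen, P. R. and Tong, C. (2026). A balanced parametrization of correlation matrices. arXiv:2610.14511.

Hu, J., Chen, Y., Leng, C. and Tang, C. Y. (2024). Applied regression analysis of correlations for correlated data. \emph{Ann. Appl. Stat.} 18. arXiv:2109.05861.

Huang, J. Z., Chen, M., Maadooliat, M. and Pourahmadi, M. (2012). A cautionary note on generalized linear models for covariance of unbalanced longitudinal data. \emph{J. Statist. Plann. Inference} 142, 743--751.

Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields. \emph{J. R. Stat. Soc. B} 73, 423--498.

M\'ehats, F. and Pinaud, O. (2010). An inverse problem in quantum statistical physics. \emph{J. Stat. Phys.} 140, 565--602.

Mermin, N. D. (1965). Thermal properties of the inhomogeneous electron gas. \emph{Phys. Rev.} 137, A1441--A1443.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. \emph{Environmetrics} 17, 483--506.

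Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. \emph{Biometrika} 86, 677--690.

Wang, Y., Leng, C. and Tang, C. Y. (2025). Generalized correlation regression for disentangling dependence in clustered data. arXiv:2509.01774.

Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.
\par}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\section{Grid Approximation}

\subsection{Stability of the Diagonal}

For $\lambda,\mu>0$, let $\mathsf a=(\lambda+\mu)/2$ and $\mathsf l=\int_0^1\lambda^t\mu^{1-t}dt$ be the arithmetic and logarithmic means. With $r=\frac12\log(\lambda/\mu)$, we have $\mathsf a/\mathsf l=r\coth r$ and $\lambda-\mu=2\mathsf a\tanh r$. Since $1\le r\coth r\le1+r\tanh r$,
\begin{equation}\label{eq:means}
\mathsf l\le\mathsf a,\qquad \mathsf a^2/\mathsf l\le\mathsf a+\tfrac14(\lambda-\mu)\log(\lambda/\mu).
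\end{equation}

\begin{lemma}\label{lem:stab}
Let $A$ and $B$ be real symmetric matrices. For $0\le t\le1$, let $G_t=A+tB+\diag(x_t)$, with $x_t$ chosen so that $R_t=e^{G_t}$ is a correlation matrix. Then, for every real vector $g$,
\[
\{g^\top(x_1-x_0)\}^2\le\sup_t\ \tr(R_tB^2)\Big\{|g|^2+\frac14\sum_{j,k}(R_t)_{jk}(G_t)_{jk}(g_j-g_k)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $t$, omit it from the notation, and identify vectors with diagonal matrices. Write $\tilde X_{ij}$ for entries in an orthonormal eigenbasis of $R$, and $\mathsf a_{ij},\mathsf l_{ij}$ for the means of the eigenvalues $\lambda_i,\lambda_j$. The derivative of the exponential at $G$ multiplies $\tilde X_{ij}$ by $\mathsf l_{ij}$. Define the inner product $(X,Y)_R=\sum\mathsf l_{ij}\tilde X_{ij}\tilde Y_{ij}$. It is positive definite, so $x_t$ is smooth by the implicit function theorem.

Differentiating $\diag(R_t)=1$ shows that $B+\dot x$ is orthogonal, in this inner product, to all diagonal matrices. Hence
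\[
(\dot x,\dot x)_R\le(B,B)_R\le\sum\mathsf a_{ij}\tilde B_{ij}^2=\tr(RB^2).
\]
Because $R$ has unit diagonal, $g^\top\dot x=\sum\mathsf a_{ij}\tilde g_{ij}\tilde{\dot x}_{ij}$ and $|g|^2=\sum\mathsf a_{ij}\tilde g_{ij}^2$. The Cauchy--Schwarz inequality and \eqref{eq:means} give
\begin{equation}\label{eq:bog}
(g^\top\dot x)^2\le(\dot x,\dot x)_R\Big\{|g|^2+\frac14\sum_{i,j}(\lambda_i-\lambda_j)\log(\lambda_i/\lambda_j)\,\tilde g_{ij}^2\Big\}.
\end{equation}
The last sum is the Frobenius inner product of $Rg-gR$ and $Gg-gG$. In the original basis it equals $\sum R_{jk}G_{jk}(g_j-g_k)^2$. Now integrate $g^\top\dot x$ over $t$.
\end{proof}

The diagonal of $G_t$ has dropped out of the bound, and $R_t$ will enter only through $|(R_t)_{jk}|\le1$ and its Gram representation.

\subsection{Operator Formulation}\label{sec:op}

Identify $\X$ with the torus, and extend the notation $e_k,\br k,\tau_z,A^z$ to dimension $D$. Unmarked norms and inner products of functions are those of $L^2$. Operators act coordinatewise on $\ell^2$-valued functions, and $\tr(AK)$ means $\ip u{Au}$. Put $J(z)=1/(v_D|z|^D)$ on $[-\frac12,\frac12]^D$, extended periodically, and
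\[
Lg=\int J(z)(g-\tau_zg)\,dz,\qquad \En(g)=\ip g{Lg}=\frac12\int J(z)\|\tau_zg-g\|^2dz .
\]
Then $Le_k=\ell(k)e_k$, and polar coordinates give
\begin{equation}\label{eq:ell}
\ell(k)=\int J(z)(1-\cos2\pi k\cdot z)\,dz=D\log\br k+O(1).
\end{equation}

Let $0<\eta<\min(\theta,\frac12)$, and let $q\ge2$ be such that $H^\eta\subset L^q$. Call a real symmetric linear map $\Gamma:L^\infty\to L^2$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\Gamma u\|\le C,\qquad\|(\Gamma^z-\Gamma)u\|\le C|z|^\theta,\qquad
|\ip{g^2u}{\Gamma u}|+|\ip{gu}{\Gamma(gu)}|\le C\|g\|_{L^q}^2
\end{equation}
for all $z$, all bounded real $g$, and all $u:\X\to\ell^2$ with $|u|\le1$. We seek an injective correlation function $K$ and a real $f\in L^2$ such that
\begin{equation}\label{eq:op}
\log K=-bL+\Gamma+f\quad\text{on trigonometric polynomials}.
\end{equation}

\begin{lemma}\label{lem:comp}
Let $(K,\Gamma,f)$ and $(K',\Gamma',f')$ satisfy \eqref{eq:op}, with the same $b>0$ and with $\Gamma,\Gamma'$ admissible. Put $c_{ij}=\ip{\psi_i}{\psi'_j}$, $\delta_{ij}=\log(\lambda_i/\lambda'_j)$ and $X=\Gamma-\Gamma'+f-f'$. Then $\ip{X\psi_i}{\psi'_j}=\delta_{ij}c_{ij}$, and
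\begin{equation}\label{eq:comp}
\iint(K-K')^2\le\sum_{i,j}(\lambda_i-\lambda'_j)\delta_{ij}c_{ij}^2=\tr\{(\Gamma-\Gamma')(K-K')\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:unit}, each $\psi_i$ is bounded. Pairing \eqref{eq:op} with $\psi_i$ shows that the numbers $b\ell(k)\hat\psi_i(k)$ are the Fourier coefficients of $(\Gamma+f-\log\lambda_i)\psi_i\in L^2$. So $\psi_i$ is in the domain of $L$, and $(-bL+\Gamma+f)\psi_i=(\log\lambda_i)\psi_i$. The analogous equation holds for $\psi'_j$, and the first claim follows by symmetry.

Multiply that identity by $(\lambda_i-\lambda'_j)c_{ij}$ and sum. The sum may be split in two, because
\[
\sum_{i,j}\lambda_i|c_{ij}\ip{X\psi_i}{\psi'_j}|\le\sum_i\lambda_i\|X\psi_i\|\le\|Xu\|<\infty,
\]
and likewise with $\lambda'_j$. The result is $\ip u{Xu}-\ip{u'}{Xu'}$, in which $f-f'$ cancels since $|u|=|u'|=1$. Finally, all eigenvalues are at most one, so $(\lambda_i-\lambda'_j)\delta_{ij}\ge(\lambda_i-\lambda'_j)^2$.
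\end{proof}

\subsection{Convergence of the Approximation}

Let $P_N$ be the projection onto functions that are constant on the cubes $Q_j$. For $0<\eta\le\frac12$,
\begin{equation}\label{eq:step}
\|\tau_zP_Ng-P_Ng\|\le C|z|^\eta\|g\|_{H^\eta},
\end{equation}
uniformly in $N$. For grid shifts $z\in N^{-1}\mathbb Z^D$ this holds because $\tau_z$ commutes with $P_N$. For a shift by a fraction $\vartheta$ of one cell along an axis, the squared left side is $\vartheta\le\vartheta^{2\eta}$ times its value for a whole cell. A general shift is a sum of shifts of these two kinds, none longer than $|z|$.

It follows that step functions are in the domain of $L$ and that $\En(P_Ng)\le C\|g\|^2_{H^\eta}$. By dominated convergence, $LP_Ng\to Lg$ in $L^2$ for smooth $g$.

On the range of $P_N$, define $G_N=P_N(-bL+\Gamma)P_N+f_N$. Here $f_N$ is the unique step function for which $K_N=e^{G_N}$, extended by zero, is a correlation function. It exists by the Archakov--Hansen theorem, because the requirement is that the matrix of $K_N$ in the basis $N^{D/2}1_{Q_j}$ be $N^{-D}$ times a correlation matrix. Note that $G_N\le0$.

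\begin{prop}\label{prop:ex}
If $b>1$ and $\Gamma$ is admissible, then \eqref{eq:op} has a unique solution, and $K_N\to K$ in trace norm. Moreover $f\in H^s$ for every $s<\theta-\eta$. The quantities $\|f\|$ and $\tr(LK)$ are bounded in terms of $b$, $D$ and the constants in \eqref{eq:adm}.
\end{prop}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:comp}. All constants below are independent of $N$.

\emph{Step 1: increments of $f_N$.} A grid shift $\tau_z$ commutes with $L$ and $P_N$. Replacing $\Gamma$ by $\Gamma^z$ therefore replaces $f_N$ by $\tau_zf_N$. Apply Lemma~\ref{lem:stab} along $\Gamma_t=(1-t)\Gamma+t\Gamma^z$, to the values of $p=P_Ng$, and divide both sides by $N^{2D}$. Let $u_t$ be the unit-vector-valued step function representing $R_t$.

The first factor in the bound becomes $\|P_N(\Gamma^z-\Gamma)u_t\|^2\le C|z|^{2\theta}$. In the second factor, $|g|^2$ becomes $\|p\|^2$, and the double sum becomes
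\[
b\iint J(x-y)\,u_t(x)\cdot u_t(y)\,\{p(x)-p(y)\}^2+2\ip{p^2u_t}{\Gamma_tu_t}-2\ip{pu_t}{\Gamma_t(pu_t)} .
\]
This is at most $2b\En(p)+C\|p\|_{L^q}^2\le C\|g\|_{H^\eta}^2$. Consequently
\[
\|\tau_zf_N-f_N\|_{H^{-\eta}}\le C|z|^\theta\quad\text{for every grid shift }z .
\]
Let $M\in\{1,2,4,\dots,N/2\}$, and take $z$ of length $1/(2M)$ along each axis in turn. If $M/2<|k|_\infty\le M$, one of these shifts has $|e^{2\pi\mathrm ik\cdot z}-1|\ge\sqrt2$. Hence
\begin{equation}\label{eq:dyadic}
\sum_{M/2<|k|_\infty\le M}|\hat f_N(k)|^2\le CM^{2\eta-2\theta}.
\end{equation}

\emph{Step 2: the mean of $f_N$.} Since $\ip1{G_N1}\le0$, we have $\int f_N\le-\ip1{\Gamma1}\le C$. Fix $1<b'<b$. By \eqref{eq:ell}, $C_0=\log\tr e^{-b'L}$ is finite. The Gibbs variational inequality gives $-\tr(K_NG_N)\le b'\tr(LK_N)+C_0$. Substituting the definition of $G_N$, and using the unit diagonal, we get
\begin{equation}\label{eq:gibbs}
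\int f_N\ge(b-b')\tr(LK_N)-\tr(\Gamma K_N)-C_0 .
\end{equation}
So both $|\int f_N|$ and $\tr(LK_N)$ are bounded.

For $|k|_\infty\le N/2$, the Fourier coefficients of a step function are its discrete Fourier coefficients times factors of modulus at least $(2/\pi)^D$. Therefore \eqref{eq:dyadic} and the bound on the mean give $\|f_N\|\le C$.

\emph{Step 3: the limit.} Let $\Pi_M$ project onto frequencies $|k|\le M$. Step 2 and \eqref{eq:ell} give $\tr\{(I-\Pi_M)K_N\}\le C/\log M$ for large $M$. So $K_N$ is within $C(\log M)^{-1/2}$ of $\Pi_MK_N\Pi_M$ in trace norm, and $(K_N)$ is relatively compact. Along a subsequence, $K_N\to K$ in trace norm and $f_N\to f$ weakly in $L^2$. The identity $\tr(gK_N)=\int g$ for bounded $g$ passes to the limit, so $K$ satisfies \eqref{eq:unit}. The bound \eqref{eq:dyadic} also passes to the limit, which gives the regularity of $f$.

Let $g$ be a trigonometric polynomial. Then $P_Ng\to g$ uniformly. So $h_N=G_NP_Ng$ is bounded in $L^2$ and converges weakly to $h=(-bL+\Gamma+f)g$. Let $\chi_\varepsilon(\lambda)=\log^2\max(\lambda,\varepsilon)$, a continuous function on $[0,1]$. Then
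\[
\ip g{\chi_\varepsilon(K)g}=\lim_N\ip{P_Ng}{\chi_\varepsilon(K_N)P_Ng}\le\sup_N\|h_N\|^2 .
\]
Letting $\varepsilon\to0$ shows that every such $g$ is orthogonal to the null space of $K$. Thus $K$ is injective, and the same bound puts $g$ in the domain of $\log K$.

The function $\varphi(\lambda)=\lambda\log\lambda$ is also continuous on $[0,1]$, and $K_Nh_N=\varphi(K_N)g$. In the limit $Kh=\varphi(K)g$, so $h=(\log K)g$. This proves \eqref{eq:op}. By uniqueness, the whole sequence $K_N$ converges.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

We first pass from Euclidean to periodic distance. The difference
\[
\gamma_*(x,y)=J(x-y)-1/(v_D|x-y|^D)
\]
satisfies (A1) and (A2). To see this, let $\varrho(x)$ be the distance from $x$ to the boundary of the cube. We have $0\le\gamma_*\le J(x-y)$, and $\gamma_*=0$ when the periodic distance from $x$ to $y$ is less than $\varrho(x)$. Thus $\bar\gamma_*(x)\le C\log\{1/\varrho(x)\}$, which gives (A1). Where $\varrho(x),\varrho(y)\ge\varepsilon$, the function $\gamma_*$ is Lipschitz with constant $C\varepsilon^{-D-1}$. Its integral over the remaining set is $O(\varepsilon\log(1/\varepsilon))$. Taking $\varepsilon=|z|^{1/(D+2)}$ gives (A2).

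Let $\Gamma$ have kernel $\kappa=\gamma-b\gamma_*$, which satisfies (A1) and (A2). Then \eqref{eq:def} is equivalent to \eqref{eq:op}, with $f=f_0-\Gamma1$. The two definitions of $K_N$ also agree.

We check \eqref{eq:adm}. The first bound follows from $|\Gamma u|\le\bar\kappa$. For the second, put
\[
\beta_z(x)=\int|\kappa(x+z,y+z)-\kappa(x,y)|\,dy .
\]
Then $\|(\Gamma^z-\Gamma)u\|\le\|\beta_z\|\le\|\beta_z\|_{L^1}^{1/4}\|\beta_z\|_{L^3}^{3/4}\le C|z|^\theta$ for some $\theta>0$. The left side of the third bound is at most $2\int\bar\kappa g^2\le C_q\|g\|_{L^q}^2$ for every $q>2$. So any $\eta\in(0,\min(\theta,\frac12))$ will do.

For $b>1$, Proposition~\ref{prop:ex} and Lemma~\ref{lem:comp} now give existence, uniqueness, (ii) and (iii).

For any real $b$, a solution of \eqref{eq:op} satisfies
\[
\ip{e_k}{(\log K)e_k}=-bD\log\br k+O(1).
\]
By Jensen's inequality, $1=\sum_k\ip{e_k}{Ke_k}\ge c\sum_k\br k^{-bD}$, which forces $b>1$. The display also shows that $K$ determines $b$. If $\gamma$ and $\gamma'$ give the same $K$, then for almost every $x$ the measure $(\gamma-\gamma')(x,y)\,dy$ has the Fourier coefficients of a multiple of the point mass at $x$. It must therefore vanish. \qed

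\subsection{Proof of Theorem~\ref{thm:bij}}

For a bounded operator $A$, write $\hat A(k,l)=\ip{e_k}{Ae_l}$, and put
\[
a_A(k)=\sup_l|\hat A(l+k,l)|,\qquad [A]_r=\sum_k\br k^ra_A(k).
\]
For $r\ge0$, $[\,\cdot\,]_r$ is a Banach algebra norm that dominates the operator norm. The $k$th Fourier coefficient of $z\mapsto A^z$ has operator norm $a_A(k)$. So this map is smooth exactly when $[A]_r<\infty$ for all $r$.

Let $K_0=e^{-bL}$, with eigenvalues $\sigma(k)=e^{-b\ell(k)}$. By \eqref{eq:ell}, we may replace $\Lambda^{-b/2}$ by $K_0^{1/2}$ in the definition of $\mathcal K_b$.

\medskip
\emph{Step 1: the map is well defined and injective.} Let $K=K_0^{1/2}BK_0^{1/2}\in\mathcal K_b$. Then $c^{-1}K_0\le K\le cK_0$ for some $c>1$. By operator monotonicity of the logarithm,
\[
\|\log(K+\varepsilon)-\log(K_0+\varepsilon)\|\le\log c\qquad(\varepsilon>0).
\]
Letting $\varepsilon\to0$ shows that $\log K$ and $L$ have the same domain, and that $A=\log K+bL$ extends to a bounded operator.

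The operator $V=K^{-1/2}K_0^{1/2}$ is bounded. We have $K^z=K^{1/2}(I+X_z)K^{1/2}$, where $X_z=V(B^z-B)V^*$ is smooth in $z$. Put $T_t=K^{1/2}(K+t)^{-1}$ and $S_t=K(K+t)^{-1}$. When $\|X_z\|<1$, the resolvent formula for the logarithm gives, with weakly convergent integrals,
\[
A^z-A=\int_0^\infty\{(K+t)^{-1}-(K^z+t)^{-1}\}\,dt
=\sum_{n\ge1}(-1)^{n-1}\int_0^\infty T_tX_z(S_tX_z)^{n-1}T_t\,dt .
\]
Here $\|S_t\|\le1$ and $\int_0^\infty\|T_tg\|^2dt=\|g\|^2$. So the $n$th term is an $n$-linear function of $X_z$ of norm at most one. Hence $A^z$ is smooth near $z=0$, and by translation everywhere. Thus $A\in\mathcal S$.

Every $\Gamma\in\mathcal S$ is admissible with $(\theta,\eta,q)=(1,\frac14,4)$, because $H^{1/4}\subset L^4$ on the circle. Injectivity of the map follows from Lemma~\ref{lem:comp}.

\medskip
\emph{Step 2: a continuous solution.} Fix $\Gamma\in\mathcal S$, and let $(K,f)$ be given by Proposition~\ref{prop:ex}. Then $f\in H^s$ for all $s<\frac34$. By the Cauchy--Schwarz inequality, $A=\Gamma+f$ has $[A]_{1/5}<\infty$. In particular $A$ is bounded, so trigonometric polynomials are a core for $-bL+A$, and $K=e^{-bL+A}$. The Dyson series reads
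\begin{equation}\label{eq:dyson}
K=\sum_{n\ge0}\int K_0^{t_0}AK_0^{t_1}\cdots AK_0^{t_n}\,dt,
\end{equation}
where the integral is over the simplex $t_j\ge0$, $\sum t_j=1$, of volume $1/n!$.

In the Fourier basis, the $n$th term is a sum over paths $l_0,\dots,l_n$. Fix the increments $k_j=l_{j-1}-l_j$, and use $\prod\sigma(l_j)^{t_j}\le\sum t_j\sigma(l_j)$. The absolute contributions of the paths with these increments add up to at most
\begin{equation}\label{eq:path}
\frac{\tr K_0}{n!}\prod_{j=1}^na_A(k_j).
\end{equation}
Take $0<\delta<\min(\frac15,b-1)$. Since $\br{l_0}\le\br{l_j}\prod_i\br{k_i}$, the same argument gives
\[
\sum_{k,l}\br k^\delta|\hat K(k,l)|\le e^{[A]_\delta}\sum_k\br k^\delta\sigma(k)<\infty .
\]
So $K$ is continuous, and $|u(x)-u(y)|^2=2-2K(x,y)\le C|x-y|^\delta$.

\medskip
\emph{Step 3: the linearized diagonal.} For $[X]_0<\infty$, let $\mathcal H(X)$ be the diagonal of the kernel of $\int_0^1K^tXK^{1-t}dt$. This is the derivative of the diagonal of \eqref{eq:dyson} with respect to $A$, in the direction $X$. We claim that for every $\eta>0$ and every real function $v$ with $[v]_0<\infty$,
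\begin{equation}\label{eq:coer}
\|v\|_{H^{-\eta}}\le C_\eta\|\mathcal H(v)\|_{H^\eta}.
\end{equation}
Indeed, $\ip v{\mathcal H(v)}=\sum\mathsf l_{ij}\ip{\psi_i}{v\psi_j}^2$. The Cauchy--Schwarz argument for \eqref{eq:bog} applies in the basis $(\psi_i)$, by \eqref{eq:unit}. Since
\[
(\lambda_i-\lambda_j)\log(\lambda_i/\lambda_j)\le\lambda_i|\log\lambda_j|+\lambda_j|\log\lambda_i|,
\]
it gives, for smooth real $g$,
\[
\ip gv^2\le\ip v{\mathcal H(v)}\big\{\|g\|^2+\tfrac12\ip{gu}{(bL-A)(gu)}\big\}.
\]
The H\"older bound on $u$ yields $\En(gu)\le2\En(g)+C\|g\|^2$. So the expression in braces is at most $C_\eta\|g\|_{H^\eta}^2$. Hence $\|v\|_{H^{-\eta}}^2\le C_\eta\ip v{\mathcal H(v)}$, and \eqref{eq:coer} follows.

\medskip
\emph{Step 4: $f$ is smooth.} Suppose $f\in H^s$ with $s\ge\frac12$. We show that $f\in H^{s+1/10}$. Put $\eta=\frac1{20}$ and $r=s+\frac15-\eta$. Let $\omega(k)=\min(|k|,M)^r$, and let $A_\omega$ have entries $\omega(k-l)\hat A(k,l)$. Then $A_\omega=\Gamma_\omega+f_\omega$, where $\hat f_\omega=\omega\hat f$. Constants in this step do not depend on $M$.

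By Step 2, the $k$th Fourier coefficient of the diagonal of $K$ has the form
\[
\sum_n\ \sum_{k_1+\dots+k_n=k}c_n(k_1,\dots,k_n),
\]
with $|c_n|$ bounded by \eqref{eq:path}. The diagonal is constant, so this coefficient times $\omega(k)$ is zero. Differentiation in the direction $A_\omega$ multiplies $c_n$ by $\sum_j\omega(k_j)$. The $k$th Fourier coefficient of $\mathcal H(A_\omega)$ is therefore
\begin{equation}\label{eq:para}
\sum_{n\ge2}\ \sum_{k_1+\dots+k_n=k}\Big\{\sum_j\omega(k_j)-\omega(k)\Big\}c_n(k_1,\dots,k_n).
\end{equation}

Suppose that $|k_1|\ge|k_2|\ge\dots\ge|k_n|$, so that $|k-k_1|\le n|k_2|$. Then $|\omega(k)-\omega(k_1)|$ is at most $rn^r|k_1|^{r-1}|k_2|$ if $r\ge1$, and at most $n|k_2|^r$ if $r<1$. Also $\sum_{j\ge2}\omega(k_j)\le n|k_2|^r$. So the expression in braces is at most $Cn^{r+1}|k_1|^{r-1/5}|k_2|^{1/5}$ in absolute value. For any ordering, it follows that
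\[
\br k^\eta\Big|\sum_j\omega(k_j)-\omega(k)\Big|\le Cn^{r+2}\sum_i\br{k_i}^s\prod_{j\ne i}\br{k_j}^{1/5}.
\]
Apply Young's convolution inequality to \eqref{eq:para}. This gives
\[
\|\mathcal H(A_\omega)\|_{H^\eta}\le C\Big\{\sum_k\br k^{2s}a_A(k)^2\Big\}^{1/2}\sum_{n\ge2}\frac{n^{r+3}}{n!}[A]_{1/5}^{\,n-1}\le C .
\]
The path bound also gives $\|\mathcal H(\Gamma_\omega)\|_{H^\eta}\le(\tr K_0)\,e^{[A]_\eta}[\Gamma]_{r+\eta}$. Subtracting and using \eqref{eq:coer}, we obtain $\|f_\omega\|_{H^{-\eta}}\le C$. Letting $M\to\infty$ gives $f\in H^{r-\eta}=H^{s+1/10}$. By induction, $f$ is smooth and $A\in\mathcal S$.

\medskip
\emph{Step 5: $K\in\mathcal K_b$.} By \eqref{eq:ell}, $|\ell(k)-\ell(l)|\le\log\br{k-l}+C$. Hence $A(t)=K_0^tAK_0^{-t}$ is continuous on $0\le t\le\frac12$ in every norm $[\,\cdot\,]_r$. The solution of $U'(t)=U(t)A(t)$, $U(0)=I$, is therefore invertible and has all these norms finite. On the domain of $L$, the operator $T(t)=U(t)K_0^t$ satisfies $T'(t)=T(t)(-bL+A)$, so $T(t)=K^t$. Thus
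\[
K=K_0^{1/2}\,U(\tfrac12)^*U(\tfrac12)\,K_0^{1/2}\in\mathcal K_b ,
\]
which proves surjectivity. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

\emph{Step 1: the moment map.} Theorem~\ref{thm:main}(iii) gives
\[
\iint(K_{\ba}-K_{\ba'})^2\le(\ba-\ba')^\top\{\bM(\ba)-\bM(\ba')\}.
\]
Since $\bw$ is square integrable, $\bM$ is Lipschitz. By Theorem~\ref{thm:main}(i) and linear independence, it is injective. Invariance of domain makes it a homeomorphism onto an open subset of $\mathcal M$.

Let $K'$ be represented by a unit-vector-valued dyadic step function. For large $N$,
\[
0\ge\tr(K'G_N)=-b\tr(LK')+\tr(\Gamma K')+\int f_N .
\]
By \eqref{eq:gibbs}, $\tr\{\Gamma(K_N-K')\}\ge-b\tr(LK')-C_0$. The kernel of $\Gamma$ is $\bw^\top\ba-b\gamma_*$. Letting $N\to\infty$, we obtain
\[
\ba^\top\Big\{\bM(\ba)-\iint\bw K'\Big\}\ge-C(K')\qquad\text{for all }\ba .
\]
The vectors $\iint\bw K'$ are dense in $\mathcal M$. So any interior point $\mathbf c$ of $\mathcal M$ is interior to a simplex with such vertices. It follows that $\ba^\top\{\bM(\ba)-\mathbf c\}\ge c|\ba|-C$ for some $c>0$. This is positive on a large sphere, so Brouwer's theorem gives a solution of $\bM(\ba)=\mathbf c$.

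\medskip
\emph{Step 2: a local lower bound.} We show that
\begin{equation}\label{eq:low}
|\bM(\ba_0)-\bM(\ba_0-\mathbf h)|\ge c|\mathbf h|\qquad(|\mathbf h|\le1).
\end{equation}
Use the notation of Lemma~\ref{lem:comp}, with $K=K_{\ba_0}$ and $K'=K_{\ba_0-\mathbf h}$. Let $W=\Gamma-\Gamma'$, which has kernel $\bw^\top\mathbf h$, and put $v=Wu-(u\cdot Wu)u$.

If $v=0$, then $W$ agrees on the basis $(\psi_i)$ with multiplication by the bounded function $u\cdot Wu$. A compact multiplication operator is zero, so $\mathbf h=0$. Since $v$ is linear in $\mathbf h$, we get $\|v\|\ge c|\mathbf h|$.

By (B1), $|Wu|\le C|\mathbf h|$ and $|v|\le C|\mathbf h|$ pointwise. Also $\En(u)=\tr(LK)<\infty$, and
\[
\tau_zWu-Wu=(W^z-W)\tau_zu+W(\tau_zu-u).
\]
So $\En(Wu)\le C|\mathbf h|^2$, and the product rule for differences gives $\En(v)\le C|\mathbf h|^2$. Apply \eqref{eq:op} for $K'$ to the Fej\'er means of finitely many coordinates of $v$. These have no larger supremum or energy than $v$. Fatou's lemma and the uniform bound on $\|f'\|$ from Proposition~\ref{prop:ex} give
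\[
\sum_{i,j}(1+|\log\lambda'_j|)\ip{v_i}{\psi'_j}^2\le C|\mathbf h|^2 .
\]
Because $v\cdot u=0$ pointwise,
\[
\|v\|^2=\ip{Xu}v=\sum_{i,j}\lambda_i^{1/2}\delta_{ij}c_{ij}\ip{v_i}{\psi'_j}.
\]
The inequality $\delta/(1-e^{-\delta})\le1+\max(\delta,0)$ gives $\lambda_i\delta_{ij}^2\le(\lambda_i-\lambda'_j)\delta_{ij}(1+|\log\lambda'_j|)$. By the Cauchy--Schwarz inequality and \eqref{eq:comp},
\[
c|\mathbf h|^4\le\|v\|^4\le C|\mathbf h|^2\ \mathbf h^\top\{\bM(\ba_0)-\bM(\ba_0-\mathbf h)\}.
\]
This proves \eqref{eq:low}.

\medskip
\emph{Step 3: sampling error.} Under (B2), the $\bU_i$ are independent and identically distributed with mean $\bM(\ba_0)$. Jensen's inequality gives $\mathbb E|\bU_i|^2\le C\iint|\bw|^2$, whatever the distribution of $m_i$. The strong law and Step 1 give existence, uniqueness and strong consistency of $\hat\ba_n$. The central limit theorem and \eqref{eq:low} give the rate, and Slutsky's theorem gives the $\chi^2_d$ limit. \qed

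\end{document}
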